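# Preview Requirements for Global-Position Tracking of 3-D Point-Foot Bipedal Walking via Yaw-Momentum Analysis and Step-Timing Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing controllers allow a fully actuated biped to track a time-varying position trajectory without knowing its future. This paper asks how much of the future is needed when the feet are points. We study the full-order hybrid model of three-dimensional (3-D) walking on flat ground with instantaneous double support, and take the horizontal position of the center of mass as the global position. Let $\tau$ be the minimum step duration. The first result is that no controller with preview shorter than $\tau$ can asymptotically track the position and velocity of every trajectory within given speed, acceleration and jerk bounds while keeping the angular momentum bounded. If the landing times are fixed in advance, even unlimited preview fails. The second result is a converse for robots that satisfy two nonsingularity conditions, step sufficiently fast, and start near a nominal state. A controller with preview $31\tau$ then tracks every such trajectory exponentially, provided that the acceleration bound is below the friction limit. If the conditions hold at zero stance width, with leg collisions ignored, the factor 31 can be replaced by any number greater than 2. The controller respects unilateral contact, friction and the impact law, and needs no precomputed gait. Its torques are bounded, but no prescribed torque limit is enforced.

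## 1 Introduction

Global-position tracking requires a walking robot to be at a prescribed place at every instant. Gu, Gao, Yao and Lee [1] addressed this problem for fully actuated 3-D walking along a straight line. Their impact invariance conditions do not involve the desired position trajectory. A higher-level planner may therefore revise the trajectory online, and the controller needs only its current value and derivatives.

This paper examines whether that separation between planning and control survives the loss of ankle torque. We show that, for the center of mass (CoM), it fails unless the planner commits to its trajectory at least one step ahead. We also show that, for sufficiently fast stepping and under nonsingularity conditions, a commitment of a bounded number of steps restores it.

The cause is angular momentum about the vertical axis. Suppose that the CoM moves forward at speed $V_0$ and shifts sideways by $\alpha$ between two landings, returning to its original velocity. The yaw momentum per unit mass then changes by $\alpha V_0$, wherever the stance foot is. Foot placement can counteract such a shift only if a landing occurs while the shift is in progress.

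### 1.1 Related Work on Underactuated Walking Control

Hybrid zero dynamics [2,3] provides orbital stabilization of periodic gaits, including 3-D point-foot gaits [4] and their steering [5]. Orbital stability does not fix the timing along a path.

Gao et al. [6] extended [1] to curved paths and multi-domain walking, where an underactuated phase alternates with phases of greater actuation. Xiong, Reher and Ames [7] controlled the global CoM position of an underactuated biped by planning steps on a pendulum approximation. Their tracking error converges to an invariant set whose size depends on the model mismatch. Here the error converges to zero in the full-order model, although every phase is underactuated.

### 1.2 Related Work on Preview and Step Timing

Preview is standard in Zero-Moment-Point (ZMP) pattern generation [8]. For fall avoidance, Zaytsev, Hasaneini and Ruina [9] argued from simple models that two steps of planning are almost always enough. Khadiv et al. [10] showed that adapting the location and timing of the next step preserves viability of the linear inverted pendulum. That model has no yaw momentum.

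For continuous systems, obstructions to tracking whole families of trajectories appear in [11,12]. Zou and Devasia [13] related preview time to tracking accuracy for nonminimum-phase linear systems. The obstruction found here is hybrid, because it is set by the time between landings.

Several of our tools are established ones. They include the momentum equations and their nonholonomic structure [14], angular momentum about the contact point [15], and the refitting of virtual constraints to the post-impact state [3]. We also use reorientation by closed shape loops [16], generated by sinusoids as in [17].

### 1.3 Contributions

i) We prove that asymptotic CoM tracking with point feet and instantaneous double support requires both one step of preview and adaptive step timing (Theorem 1). This holds for any mass distribution, even with unlimited torque and friction.

ii) We construct an online rule for landing times that captures a fixed fraction of the fluctuation of the desired velocity, however small that fluctuation is (Propositions 3 and 4).

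iii) We prove exponential tracking with finite preview under two nonsingularity conditions, for sufficiently fast stepping and small initial errors (Theorem 2). The trajectories may curve, stop and reverse, and their acceleration bound may be any number below the friction limit.

Section 2 formulates the problem, and Section 3 gives the lower bound. Sections 4 and 5 construct the controller. Section 6 states the tracking theorem, and Section 7 discusses its scope. The appendix contains all proofs.

## 2 Problem Formulation

Let $e_1,e_2,e_3$ be the world axes, with $e_3$ vertical. We identify $\mathbb R^2$ with the ground plane and write $a\wedge b=a_1b_2-a_2b_1$. The matrix $\hat a$ is defined by $\hat ab=a\times b$, and $R_\psi$ is the rotation by $\psi$ about $e_3$.

### 2.1 Full-Order Robot Model

The robot is a tree of rigid bodies with a floating trunk and two point feet $p_0,p_1$. All joints are actuated, and the total mass is normalized to one. Let $J_i=\partial p_i/\partial q$.

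**Continuous-phase dynamics.** While foot $i$ is in stance,

$$M(q)\ddot q+h(q,\dot q)=S^TU+J_i^TF,\qquad \dot p_i=0, \tag{1}$$

where $U$ is the joint torque and $F$ is the ground force.

**Impact dynamics.** When the swing foot $j$ returns to the ground, it becomes the stance foot, and

$$M(\dot q^+-\dot q^-)=J_j^T\Lambda,\qquad J_j\dot q^+=0. \tag{2}$$

A landing at zero velocity, for which $\Lambda=0$, is allowed. A *step* is the interval between consecutive landings.

A motion is *admissible* if the swing foot is above the ground in the interior of each step, and $F$ and $\Lambda$ lie in the friction cone $\{f:|(f_1,f_2)|\le\mu f_3\}$. Contacts other than those between the feet and the ground are not modeled.

**Momentum equations.** Write the CoM as $c=(y,z)$ with $y\in\mathbb R^2$. Write the angular momentum about the CoM as $L=\ell\times e_3+\lambda e_3$ with $\ell\in\mathbb R^2$. If $P\in\mathbb R^2$ is the stance foothold, then $\dot L=(P-c)\times F$. Hence

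$$\ddot c=F-ge_3,\qquad \dot\ell=F_3(P-y)+z\ddot y,\qquad \dot\lambda=(P-y)\wedge\ddot y. \tag{3}$$

These equations are equivalent to the six unactuated rows of (1), and the remaining rows determine $U$ [14].

### 2.2 Global-Position Tracking Error

Fix positive numbers $V,A,A_1,\Omega$. The reference class $\mathcal R$ consists of all positions $r\in C^3([0,\infty),\mathbb R^2)$ and headings $\psi\in C^1$ such that

$$|\dot r|\le V,\qquad|\ddot r|\le A,\qquad|\dddot r|\le A_1,\qquad|\dot\psi|\le\Omega .$$

The desired velocity is $v=\dot r$, and the tracking error is $\tilde y=y-r$.

### 2.3 Control Objective

From a given initial state, a controller assigns a motion of (1)–(2) to each reference. It may be discontinuous and may have memory.

**Definition 1 (Preview).** A controller has *preview* $H\ge0$ if, for every $t$, references that agree on $[0,t+H]$ produce the same motion and the same landing times on $[0,t]$.

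The objective is to achieve $\tilde y\to0$ and $\dot{\tilde y}\to0$ with bounded $L$, using steps that last at least $\tau>0$. Boundedness of $L$ is necessary for the robot's velocities to stay bounded.

## 3 Necessity of Preview and Step-Timing Adaptation

**Theorem 1 (Lower bound on preview).** *Fix any initial state. Consider a controller defined on all references in $\mathcal R$ with $r(0)=\ddot r(0)=0$, $\dot r(0)=\frac V2e_1$ and $\psi\equiv0$. Suppose that its steps last at least $\tau$ and that the feet stay within a distance $D$ of the CoM. Assume that either*

*(a) it has preview $H<\tau$, or*

*(b) its landing times do not depend on the reference.*

*Then, for every sufficiently small $\alpha>0$, there is a smooth reference of this kind for which either $|\tilde y|+|L|$ is unbounded or*

$$\limsup_{t\to\infty}|\dot{\tilde y}(t)|\ge\frac{\alpha V}{4D}.$$

*In particular, the controller does not meet the control objective.*

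**Rationale of proof.** The reference advances at constant forward speed and shifts sideways by $\alpha$ once per step. Each shift begins beyond the preview available at the last landing and ends before another landing is allowed. The resulting increments of yaw momentum accumulate. ∎

For scale, consider a 50 kg robot moving at 1 m/s. A shift of 5 mm adds 0.25 kg·m²/s of yaw momentum in one step.

## 4 Continuous-Phase Control and Impact Invariance

From now on we assume $A<\mu g$, and fix $\eta_0\in(0,1)$ with $A<\mu g(1-\eta_0)$.

### 4.1 Nominal Postures

Let $R$ be the trunk attitude, with $\dot R=\hat\omega R$. Put $d_i=p_i-c$ and $x=(d_0,d_1,\zeta)$. Here $\zeta$ lists any joint coordinates beyond the six needed to place the feet, and it may be empty.

Choose a height $z_0>0$ and a stance half-width $w_0\ge0$, and let $s_i=(-1)^i$. The *nominal posture* for heading $\psi$ and acceleration $a\in\mathbb R^2$ is

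$$R=R_\psi,\qquad d_i=-z_0e_3-\frac{z_0}{g}a+s_iw_0R_\psi e_2,\qquad\zeta=0. \tag{4}$$

Let $\mathcal K$ be the compact set of these postures for all $\psi$ and all $|a|\le A$.

**(A1)** The variables $(c,R,x)$ are coordinates on an open set of configurations, with $(R,x)$ ranging over a neighborhood of $\mathcal K$. In the resulting expression $L=\mathbb I(R,x)\omega+B(R,x)\dot x$, the matrix $\mathbb I$ is invertible on $\mathcal K$.

This plays the role of the usual assumption of an invertible decoupling matrix. With $E=-\mathbb I^{-1}B$, it gives

$$\omega=\mathbb I^{-1}L+E\dot x. \tag{5}$$

For each component $x_a$ of $x$, let $X_a$ be the vector field in $(R,x)$ that moves $x_a$ at unit speed, fixes the other components, and has $\dot R=\hat E_aR$.

Now let $X_1,X_2,X_3$ correspond to the components of $d_i$. Each of the brackets $[X_2,X_3]$, $[X_3,X_1]$, $[X_1,X_2]$ fixes $x$ and has $\dot R=\hat bR$ for some vector $b$. Let $\mathcal C_i(R,x)$ be the matrix with these three vectors as columns.

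**(A2)** The matrices $\mathcal C_0$ and $\mathcal C_1$ are invertible on $\mathcal K$.

Thus small loops of either foot can rotate the trunk about any axis. Fix a compact neighborhood $\mathcal K'$ of $\mathcal K$ on which both assumptions hold.

**Proposition 1 (Robots satisfying the assumptions).** *Consider a trunk with positive-definite inertia and two three-joint legs that reach the foot offsets in (4), measured from the trunk's mass center, within a nonsingular branch of their inverse kinematics. Let the links be massless, and let each foot be a point mass $m_f$. Then (A1) and (A2) hold for all sufficiently small $m_f>0$. They persist under small changes of all inertial parameters, including the link masses.*

### 4.2 Control Law

Fix an integer $n\ge2$ and put $T=\tau/n$. The step schedule of Section 5 supplies three things:

- the landing times, each announced $T$ in advance;
- a load modulation $\eta(t)$;
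- a foothold offset $u\in\mathbb R^2$ for each step.

Let $u(t)$ be the offset of the current step, and let $s(t)=s_i$ while foot $i$ is in stance. Put $w(t)=w_0R_{\psi(t)}e_2$.

**CoM and remaining joints.** The controller imposes

$$\ddot{\tilde y}+2\dot{\tilde y}+\tilde y=0,\qquad \ddot z+2\dot z+z-z_0=g\eta,\qquad\ddot\zeta+2\dot\zeta+\zeta=0. \tag{6}$$

**Foot placement.** When a landing of foot $i$ is announced at time $t$, its foothold is set to

$$P=r(t)-\frac{z_0}{g}\ddot r(t)+s_iw(t)-\frac{\ell(t)}g+e^{-t}\xi_i+u. \tag{7}$$

The first two terms form the ZMP of the reference [8]. The constant $\xi_i$ is chosen so that the initial position of foot $i$ satisfies (7) with $t=0$ and $u=0$.

**Swing foot.** Suppose that the foot lifts off from $p^\circ$ with velocity $v^\circ$. The rise occupies the first $T$ time units of the step, and the descent occupies the last $T$. In each of these phases, let $\sigma\in[0,1]$ be normalized time and $\chi=3\sigma^2-2\sigma^3$. The virtual constraints are

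$$p_i=\begin{cases}p^\circ+T\chi e_3+T\sigma(1-\sigma)^2v^\circ+\sqrt T\,\gamma(\chi)&\text{rise},\\ p^\circ+Te_3&\text{in between},\\ (1-\chi)(p^\circ+Te_3)+\chi P+\kappa T^3\sigma^2(1-\sigma)W_i(q)e_3&\text{descent},\end{cases} \tag{8}$$

where $W_i=J_iM^{-1}J_i^T$. The constraint error is given the same linear dynamics as $\tilde y$. It starts at zero with zero derivative, so it stays zero.

The loop $\gamma$ is defined by

$$\begin{aligned}\gamma_1(\chi)&=1-\cos6\pi\chi-\frac{\beta_2}{2\pi}\sin4\pi\chi,\\ \gamma_2(\chi)&=\frac{\beta_1}{\pi}\sin2\pi\chi-\frac{\beta_3}{3\pi}\sin6\pi\chi,\\ \gamma_3(\chi)&=2-\cos2\pi\chi-\cos4\pi\chi .\end{aligned}$$

It begins and ends at zero, and $\gamma_3\ge0$. Orthogonality of the sinusoids gives

$$\oint\gamma_2\,d\gamma_3=\beta_1,\qquad\oint\gamma_3\,d\gamma_1=\beta_2,\qquad\oint\gamma_1\,d\gamma_2=\beta_3. \tag{9}$$

At lift-off, write $R=\exp(\hat\theta)R_\psi$ and choose $\beta$ from

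$$T\,\mathcal C_i\,\beta=-\min\{1,\Gamma T/|\theta|\}\,\theta, \tag{10}$$

with $\beta=0$ if $\theta=0$. The gain $\Gamma$ is fixed in the proof of Theorem 2.

### 4.3 Impact Invariance

The parameter $\kappa$ selects the type of landing. The choice $\kappa=0$ gives zero-velocity landings and is always allowed. The choice $\kappa=1$ gives landings with strictly downward velocity. It is allowed if the lift-off condition $e_3^TJ_0M^{-1}J_1^Te_3\ge0$ holds on $\mathcal K'$.

**Proposition 2 (Impact invariance for every reference).** *For small $T$, and as long as $(R,x)\in\mathcal K'$, the control law determines a unique torque, and the swing foot stays above the ground until its scheduled landing. The landing impulse is $\Lambda=\kappa T^2e_3$. Consequently, $\dot{\tilde y}$ and $\lambda$ are continuous, while $\dot z$, $\ell$ and $\dot\zeta$ jump by $O(T^2)$. The trailing foot leaves with a velocity that is $O(T^2)$ and has a nonnegative vertical component.*

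## 5 Step Schedule Construction

By (3), shifting a foothold by $u$ changes the yaw momentum by $u\wedge\Delta\dot y$, where $\Delta\dot y$ is the change of velocity over that step. The available correction therefore depends only on the velocities *at* the landings. The disturbance depends on the fluctuation *between* them. The schedule must make the first dominate the second.

### 5.1 Selection of Landing Times

Let $N$ be an even positive integer. Divide time into cells $I_j=[jT,(j+1)T]$, and define

$$o_j=\max_{t,t'\in I_j}|v(t)-v(t')|\le AT,\qquad \bar o_j=2^{-j/N}o_j .$$

Call $j$ *eligible* if the maximum of $\bar o_j,\dots,\bar o_{j+N+1}$ is attained at the first or the last index. Set $j_0=0$, and let $j_{k+1}$ be the first eligible index that is at least $j_k+N+1$.

Selecting a cell prevents the selection of the next $N$ cells. Eligibility ensures that those cells are dominated either by the selected cell or by the first cell that becomes available again. The discount makes the cost of repeated postponement summable.

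**Proposition 3 (The selected cells control the total fluctuation).** *For all $k$, we have $N+1\le j_{k+1}-j_k\le2N+1$. For $1\le k\le l$,*

$$\sum_{i=j_k}^{j_l}o_i\le4N\Big(AT+\sum_{m=k}^lo_{j_m}\Big). \tag{11}$$

Put $t_k'=(j_k+1+N/2)T$ and $t_0=0$. For $k\ge1$, let $t_k$ be the earliest maximizer of $|v(t)-v(t_k')|$ over $t\in I_{j_k}$. By the triangle inequality,

$$|v(t_k')-v(t_k)|\ge o_{j_k}/2. \tag{12}$$

### 5.2 Two Schedules

Both schedules divide time into blocks $[b_k,b_{k+1}]$, with $b_0=0$. On block 0 we set $\eta=0$ and $u=0$.

For $k\ge1$, let $\varsigma_k=1$ if $\lambda(b_k-T)\ge0$, and let $\varsigma_k=-1$ otherwise. Each schedule defines a vector $G_k\in\mathbb R^2$ and sets

$$u_k=\varsigma_kKT\,\frac{e_3\times G_k}{|G_k|}, \tag{13}$$

with $u_k=0$ if $G_k=0$. The gain $K\ge2$ is fixed in the proof of Theorem 2.

**Schedule I (any stance width).** Take $n=6$ and $N=8n$. Let $b_{k+1}$ be the midpoint of $[t_k',t_{k+1}]$.

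Block $k$ consists of four strides: the interval $[b_k,t_k]$, the two halves of $[t_k,t_k']$, and the interval $[t_k',b_{k+1}]$. The first stride is absent when $k=0$. Set $s=\pi_k$ on the first half of every stride and $s=-\pi_k$ on the second half. Take $\pi_0=1$, and for $k\ge1$ choose $\pi_k=\pm1$ so that

$$\varsigma_k\,w(b_k)\wedge\int_{b_k}^{b_{k+1}}s\,\ddot r\,dt\le0. \tag{14}$$

Landings occur exactly when $s$ changes sign, so a step may extend across $b_k$.

On the second stride, set $(\eta,u)=(\eta_k,(1-\eta_k)u_k)$. On the third, set $(\eta,u)=(-\eta_k,-(1+\eta_k)u_k)$. Both signals vanish on the other strides. With $\Delta_2$ and $\Delta_3$ the increments of $v$ over the second and third strides, put

$$G_k=(1-\eta_k)\Delta_2-(1+\eta_k)\Delta_3 .$$

Choose $\eta_k=\pm\eta_0$ to maximize $|G_k|$.

**Schedule II (zero stance width).** Assume $w_0=0$, and take any $n\ge2$ and $N=2n$. Put $b_k=t_k$. Block $k$ consists of the two steps $[t_k,t_k']$ and $[t_k',t_{k+1}]$.

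Let $h_k=t_k'-t_k$, and define

$$(\eta_k,\nu_k)=\begin{cases}(1-1/K,\ 0)&\text{if }|\ddot r(t_k)|\le\mu g/(2K),\\[1mm] \Big(\eta_0,\ \dfrac{(1-\eta_0)h_k}{\tau+\eta_0h_k}\Big)&\text{otherwise.}\end{cases} \tag{15}$$

The offsets of the two steps are $u_k$ and $-\nu_ku_k$. Set $\eta=-\eta_k$ on the first step, $\eta=\eta_kh_k/\tau$ on $[t_k',t_k'+\tau]$, and $\eta=0$ on the rest of the block. Put

$$G_k=v(t_k')-v(t_k)-\nu_k\big(v(t_k'+\tau)-v(t_k')\big).$$

In the first case of (15), the displaced foot carries little weight and so produces little tipping moment. In the second case, the two offsets balance each other.

**Proposition 4 (Properties of the schedules).** *Fix $K$, and let $T$ be sufficiently small. Schedule I requires preview at most $31\tau$, and Schedule II requires preview at most $(2+3/n)\tau$. Both satisfy the following, where the integrals are over block $k$.*

*(B1) Steps last between $\tau$ and $7\tau$. Blocks last between $2\tau$ and $17\tau$, and each overlaps at most eight steps.*

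*(B2) We have $|\eta|\le2$ and $|u|\le2KT$. The quantity $\mu g(1+\eta)-|\ddot r|$ has a positive lower bound independent of $T$ and of the reference.*

*(B3) We have $\int\eta\,dt=0$, $\ w_0\int(1+\eta)s\,dt=0$, and $\big|\int(1+\eta)u\,dt\big|\le(n+1)T^2$.*

*(B4) For $k\ge1$,*

$$\varsigma_k\int\big(s\,w(b_k)+u\big)\wedge\ddot r\,dt\le-\tfrac12\eta_0KT\,o_{j_k}.$$

## 6 Stability Analysis

**Definition 2 ($\delta$-nominal state).** An initial state is *$\delta$-nominal* if the following hold.

- Both feet are on the ground, foot 0 is in stance, and foot 1 has nonnegative vertical velocity.
- The posture $(R,x)$ is within $\delta$ of the nominal posture for $(\psi(0),\ddot r(0))$.
- Each of $\tilde y$, $\dot{\tilde y}$, $z-z_0$, $\dot z$, $L$, $\dot\zeta$ and $\dot p_1$ has norm at most $\delta$.

**Theorem 2 (Exponential tracking with finite preview).** *Let $A<\mu g$, and suppose that (A1) and (A2) hold. Consider either of the following cases:*

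*(a) $w_0\ge0$ and $H=31\tau$;*

*(b) $w_0=0$ and $H=(2+3/n)\tau$, where $n\ge2$ is any fixed integer.*

*There exist gains $K,\Gamma$ and positive constants $\tau_0,\delta_0,C$ with the following property. Let $\tau\le\tau_0$ and $\delta\le\delta_0$. Then the controller has preview $H$. For every reference in $\mathcal R$ and every $\delta$-nominal initial state, it produces an admissible motion on $[0,\infty)$ with step durations in $[\tau,7\tau]$. Moreover:*

*(i) For all $t\ge0$,*
$$\tilde y(t)=e^{-t}\big[(1+t)\tilde y(0)+t\,\dot{\tilde y}(0)\big].$$

*(ii) For all $t\ge0$, we have $|L|+|z-z_0|\le C(\delta+\tau)$, and $(R,x)$ is within $C(\delta+\sqrt\tau)$ of the nominal posture for $(\psi(t),\ddot r(t))$.*

*(iii) The joint torques are bounded by $C\tau^{-3/2}$.*

**Rationale of proof.** The position error obeys (6) through every impact, so the task is to keep the unactuated variables bounded. By (B3), the offsets do not disturb the horizontal momentum to leading order. The yaw disturbance in a block is at most a constant times $T$ times the fluctuation of $v$, apart from a summable transient. This constant does not depend on $K$. By (B4) and Proposition 3, a large $K$ therefore dominates the disturbance over any run of blocks. Finally, the swing-foot loops hold the attitude near its desired value. ∎

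**Remark 1 (Size of the required preview).** Under the hypotheses of Theorem 2, the two theorems show that the required preview is of the order of the minimum step duration. At zero stance width, it lies between $\tau$ and $(2+o(1))\tau$ as $\tau\to0$.

**Remark 2 (Interface with the planner).** Under the same hypotheses, any positive commitment horizon suffices if the robot steps fast enough. The planner needs only to respect the four bounds that define $\mathcal R$. A horizon of zero fails for every $\tau>0$.

## 7 Discussions

The results separate exact tracking from fall avoidance. In the pendulum model of [10], step timing improves the recovery from pushes. Theorem 1 shows that timing must be adapted even without disturbances, and even when the desired velocity is nearly constant.

Theorem 1 relies on there being a single contact point at each instant. It does not apply to feet that transmit a yaw moment or to gaits with a finite double-support phase. It also concerns the CoM, as in [7], whereas [1] tracks a point of the trunk. It makes no claim about a point that can move relative to the CoM.

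Theorem 2 assumes an exact model, and we have not estimated $\tau_0$ for any hardware or run simulations. The torque bound grows as $\tau$ decreases, so a given actuator may be unable to realize the required cadence. The heading is tracked only approximately. When $w_0>0$, the feet remain separated for small $\delta$ and $\tau$. When $w_0=0$, the legs may cross, which the model permits.

The exact preview constant remains open. We have not closed the gap between 1 and 2 at zero stance width, and the constant 31 has not been optimized.

## 8 Conclusions

Asymptotic CoM tracking of 3-D point-foot walking with instantaneous double support requires adaptive step timing and at least one step of preview. Under two nonsingularity conditions and with sufficiently fast stepping, a bounded number of steps of preview is enough. A single controller then tracks every reference in a class with acceleration bound below the friction limit, from initial states near the nominal one. The position error converges exponentially in the full-order hybrid model.

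## Appendix: Proofs of the Propositions and Theorems

### A.1 Proof of Theorem 1

In this proof only, $t_1<t_2<\cdots$ denote all the landing times. Put $V_0=V/2$. Let $\Theta$ be a smooth function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$.

**Construction of the reference.** We construct a reference of the form

$$r(t)=V_0t\,e_1+\alpha\sum_{k\ge1}\Theta\Big(\frac{t-t_k-H}{\tau-H}\Big)e_2, \tag{16}$$

whose own closed-loop landing times are the $t_k$.

The $k$th term varies only on $[t_k+H,t_k+\tau]\subset[t_k,t_{k+1}]$. Hence (16) and its partial sums belong to $\mathcal R$ for all small $\alpha$, whatever the landing times are.

In case (b), use the fixed landing times and put $H=0$ in (16).

In case (a), let $r^{(k)}$ contain the first $k$ terms of the sum. Define $t_{k+1}$ as the $(k+1)$th landing time produced by $r^{(k)}$. All later partial sums, and their limit $r$, agree with $r^{(k)}$ on $[0,t_{k+1}+H]$. By Definition 1, they all produce the landings $t_1,\dots,t_{k+1}$.

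In either case, if a reference so obtained produces only finitely many landings, then the CoM stays within $D$ of the last foothold. For that reference $\tilde y$ is unbounded, and we are done.

**Accumulation of yaw momentum.** Let a subscript $k$ denote the value just before the $k$th landing, and let $P_k$ be the foothold of that landing. Gravity, the landing impulse and the ensuing ground force have no moment about the vertical line through $P_k$. Therefore

$$\lambda_{k+1}+(y_{k+1}-P_k)\wedge\dot y_{k+1}=\lambda_k+(y_k-P_k)\wedge\dot y_k .$$

Since $\dot r(t_k)=V_0e_1$ for every $k$, it follows that

$$\lambda_{k+1}-\lambda_k\ge V_0\,e_2\cdot(y_{k+1}-y_k)-D\big(|\dot{\tilde y}_k|+|\dot{\tilde y}_{k+1}|\big).$$

Summing and using (16) gives

$$\lambda_m-\lambda_1\ge\alpha V_0(m-1)+V_0\,e_2\cdot(\tilde y_m-\tilde y_1)-2D\sum_{k=1}^m|\dot{\tilde y}_k| .$$

If $\tilde y$ and $L$ are bounded, divide by $m$ and let $m\to\infty$. This yields $\limsup|\dot{\tilde y}|\ge\alpha V_0/(2D)$. ∎

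### A.2 Proof of Proposition 1

Let the trunk have mass $m_b=1-2m_f$ and inertia $I_b$. Its mass center is $c-(m_f/m_b)(d_0+d_1)$. For small $m_f$, the assumption on the legs therefore makes $(c,R,d_0,d_1)$ coordinates near $\mathcal K$. In these coordinates,

$$L=RI_bR^T\omega+m_f\sum_id_i\times\dot d_i+\frac{m_f^2}{m_b}(d_0+d_1)\times(\dot d_0+\dot d_1).$$

Thus $\mathbb I=RI_bR^T$, which proves (A1).

The columns of $E$ for foot $i$ are $E_a=-m_f\mathbb I^{-1}(d_i\times e_a)+O(m_f^2)$, with a remainder of this order in $C^1$. In a bracket, the terms that involve motion of $R$ are $O(m_f^2)$. Hence $[X_a,X_b]$ corresponds to the vector

$$\partial_aE_b-\partial_bE_a+O(m_f^2)=-2m_f\mathbb I^{-1}(e_a\times e_b)+O(m_f^2).$$

So $\mathcal C_i=-2m_f\mathbb I^{-1}+O(m_f^2)$, which is invertible for small $m_f>0$. Persistence follows from smooth dependence on the parameters and compactness of $\mathcal K$. ∎

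### A.3 Proof of Proposition 2

Equation (6) prescribes $\ddot c$ and $\ddot\zeta$. Then (3) determines $F$ and $\dot L$. Since the stance foot is fixed, differentiating (5) expresses $\dot\omega$ as an affine function of the swing-foot acceleration.

The second derivative of (8) prescribes that acceleration. During the descent, it also contains a term linear in $(\dot\omega,\ddot x)$ whose coefficient is $O(T^3)$. For small $T$, these linear equations have a unique solution, with a uniformly bounded inverse. The actuated rows of (1) then give $U$.

By (A1), $J_i$ has rank three, so $W_i$ is positive definite. If $v_3^\circ\ge0$, every term in (8) has a nonnegative vertical component. The height is then positive in the interior of the step, because of the terms $T\chi e_3$, $Te_3$ and $(1-\chi)Te_3$.

At landing, $\dot p_i^-=-\kappa T^2W_ie_3$. Equation (2) gives

$$\Lambda=-W_i^{-1}\dot p_i^-=\kappa T^2e_3 .$$

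A vertical impulse changes neither $\dot y$ nor $\lambda$, and all velocity jumps are $O(T^2)$. The trailing foot acquires the velocity $\kappa T^2J_{1-i}M^{-1}J_i^Te_3$. Its vertical component is nonnegative by the choice of $\kappa$ and the symmetry of $M$. The condition $v_3^\circ\ge0$ holds initially (Definition 2), so it holds at every step. ∎

### A.4 Proof of Proposition 3

Let $\rho_j=\max\{\bar o_j,\dots,\bar o_{j+N+1}\}$. Call $j$ *leading* if $\bar o_j=\rho_j$. Every leading index is eligible.

**Spacing.** If an index $i\ge1$ is not eligible, its maximum is attained strictly inside its window. Hence $\rho_{i-1}\ge\rho_i$ and $\rho_{i+1}\ge\rho_i$.

Suppose that none of $j,\dots,j+N$ is eligible. Then $\rho$ is constant on these indices. Choose $i\in\{j+1,\dots,j+N\}$ with $\bar o_i=\rho_j$. Then $\bar o_i=\rho_i$, so $i$ is leading, which is a contradiction. This proves the upper bound on the spacing. The lower bound holds by definition.

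**Proof of (11).** Call an index *tested* if it lies in $[j_{m-1}+N+1,j_m]$ for some $m\ge1$. A tested leading index is one of the $j_m$.

Let $j$ be tested and not leading, and let $j'$ be the next tested index. We claim that $\rho_{j'}\ge\rho_j$. If $j$ is not eligible, then $j'=j+1$, and this was shown above. If $j$ is eligible, then $j'=j+N+1$ and $\bar o_{j'}=\rho_j$.

Now take $i\in[j_k,j_l]$, and let $j$ be the last tested index not exceeding $i$. Then $i\le j+N$, so $\bar o_i\le\rho_j$. Follow the tested indices from $j$ until reaching a leading index or $j_l$.

- If we reach a leading index $j_m$, then $k\le m\le l$, $\ i\le j_m+N$, and $o_i\le2^{(i-j_m)/N}o_{j_m}$.
- Otherwise $\bar o_i\le\rho_{j_l}\le2^{-j_l/N}AT$, so $o_i\le2^{(i-j_l)/N}AT$.

For every $j$,

$$\sum_{i\le j+N}2^{(i-j)/N}\le\frac{2}{1-2^{-1/N}}\le4N .$$

Summing the bounds on $o_i$ proves (11). ∎

### A.5 Proof of Proposition 4

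Proposition 3 gives

$$\tfrac N2T\le t_k'-t_k\le\big(\tfrac N2+1\big)T,\qquad\tfrac N2T\le t_{k+1}-t_k'\le\big(\tfrac{3N}2+1\big)T. \tag{17}$$

Testing an index $j$ uses the reference up to time $(j+N+2)T$. Also, (13) gives $\varsigma_k\,u_k\wedge G_k=-KT|G_k|$.

**Schedule I.** By (17), the middle strides last between $2\tau$ and $2\tau+T/2$. The outer strides last between $2\tau$ and $6\tau+T/2$. A step is one half-stride or two adjacent half-strides, which proves (B1).

Block $k\ge1$ is planned at time $b_k-T$, and block 0 at time 0. Planning requires $t_{k+1}$, and hence the reference up to time $t_{k+1}+8\tau+2T$ at most. By (17), $t_{k+1}-b_k\le22\tau+5T/2$. The preview is therefore at most $30\tau+11T/2\le31\tau$.

Property (B2) follows from $|\eta|\le\eta_0$.

For (B3), note that $\eta$ is constant on each stride and that $s$ has zero mean there. On the two middle strides, which have equal lengths, $\eta$ equals $\pm\eta_k$ and $(1+\eta)u$ equals $\pm(1-\eta_0^2)u_k$. All three integrals vanish.

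The two candidates for $G_k$ differ by $2\eta_0(\Delta_2+\Delta_3)$. By (12), the chosen one satisfies $|G_k|\ge\eta_0o_{j_k}/2$. Since $\int u\wedge\ddot r\,dt=u_k\wedge G_k$, inequality (14) gives (B4).

**Schedule II.** Property (B1) follows directly from (17).

Index $j$ is tested at time $(j-1)T$, which needs preview $(N+3)T=(2+3/n)\tau$. If $j=j_k$ is selected, the same data determine $t_k$, $t_k'$, (15) and $G_k$. Since $t_k\ge j_kT$, the landings can be announced in time.

We have $h_k/\tau\le3/2$ and $\nu_k\le3/2$. This gives the bounds on $|\eta|$ and $|u|$. Also, $\int\eta\,dt=0$ by construction. The second identity in (B3) holds because $w_0=0$.

*First case of (15).* On the first step, $1+\eta=1/K$, and $|\ddot r|\le3\mu g/(4K)$ for small $T$. On the second step, $\eta\ge0$. This proves (B2). Next,

$$\Big|\int(1+\eta)u\,dt\Big|\le h_kT\le(n+1)T^2,$$

which proves (B3). Finally, $\int u\wedge\ddot r\,dt=u_k\wedge G_k$ and $|G_k|\ge o_{j_k}/2$ by (12), which proves (B4).

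*Second case of (15).* Here $\eta\ge-\eta_0$, so (B2) holds. Put $a=\ddot r(t_k)$, so that $|a|>\mu g/(2K)$.

For $j_k\le i\le j_k+2N+2$, the jerk bound gives $o_i=T|a|+O(T^2)$. For small $T$, the discounted values $\bar o_i$ are therefore strictly decreasing on this range. Hence $j_{k+1}=j_k+N+1$.

For $t\in I_{j_{k+1}}$,

$$\frac{d}{dt}|v(t)-v(t_{k+1}')|^2=-2(t_{k+1}'-t)|a|^2+O(T^2)<0 .$$

So $t_{k+1}$ is the left endpoint of its cell, and the second step lasts exactly $\tau$. It follows that

$$\int(1+\eta)u\,dt=\big[(1-\eta_0)h_k-\nu_k(\tau+\eta_0h_k)\big]u_k=0,$$

and that $\int u\wedge\ddot r\,dt=u_k\wedge G_k$.

Finally, $G_k=(h_k-\nu_k\tau)a+O(T^2)$, and $h_k-\nu_k\tau\ge\eta_0h_k\ge2\eta_0T$. Thus $|G_k|\ge\eta_0o_{j_k}/2$ for small $T$. This proves (B3) and (B4). ∎

### A.6 Proof of Theorem 2

Use Schedule I in case (a) and Schedule II in case (b). Proposition 4 gives the preview and the step durations.

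Consider the motion up to the first time at which $(R,x)$ reaches the boundary of $\mathcal K'$ or $|(z-z_0,\dot z,L,\zeta,\dot\zeta)|\ge1$. Until then, the velocities are bounded by (5), (6) and (8), so the solution exists. We derive estimates on this interval and then show that it is $[0,\infty)$.

Put $\varepsilon(t)=T+\delta e^{-t/2}$, and assume $\delta\le1$ and $2KT\le1$. Constants may depend on the robot, on $\mathcal K'$, on $n$, and on the bounds defining $\mathcal R$. They never depend on $T$, $\delta$ or the reference. **Until $K$ is chosen, they do not depend on $K$ or $\Gamma$ either.**

**Position error.** Equation (6) and Proposition 2 give (i). In particular, $\tilde y$ and its first two derivatives are $O(\delta e^{-t/2})$.

By (B2), $F$ is bounded. So (3) shows that $\dot L$ is bounded between landings. Including the jumps, $L$ varies by $O(T)$ over any interval of length $O(T)$.

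**An averaging estimate.** Let $Q$ be a fixed matrix whose eigenvalues all equal $-1$. Suppose that $\dot\phi=Q\phi+f$ between landings, that $\phi$ jumps by $O(T^2)$ at landings, and that $\phi(0)=O(\delta)$. Suppose also that $f=O(1)$, and that its integral over each completed block $k$ is $O(T\varepsilon(b_k))$. We claim that

$$\phi(t)=O(\varepsilon(t)). \tag{18}$$

To see this, apply variation of constants, using $\|e^{Qt}\|\le Ce^{-3t/4}$. On a completed block, replace the kernel by its value at $b_k$. The error is $O(T^2)e^{-3(t-b_k)/4}$, and the jumps contribute the same order. The unfinished block contributes $O(T)$. Hence

$$|\phi(t)|\le C\delta e^{-3t/4}+CT+C\sum_{b_k\le t}T\varepsilon(b_k)e^{-3(t-b_k)/4}.$$

The $b_k$ are at least $T$ apart, so the right side is $O(\varepsilon(t))$.

**Height and remaining joints.** Apply (18) to (6), using $\int\eta\,dt=0$. It shows that $z-z_0$, $\dot z$, $\zeta$ and $\dot\zeta$ are $O(\varepsilon)$. Consequently,

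$$F=\ddot r+g(1+\eta)e_3+O(\varepsilon). \tag{19}$$

**Horizontal angular momentum.** A foothold is in use only within time $O(T)$ of its announcement. By (7), the current foothold therefore satisfies

$$P-y=-\frac{z_0}g\ddot r+sw-\frac\ell g+u+O(\varepsilon). \tag{20}$$

Substituting (19) and (20) into (3) gives

$$\dot\ell=-\ell-\eta\,(z_0\ddot r+\ell)+g(1+\eta)(sw+u)+O(\varepsilon).$$

The functions $\ddot r$, $\ell$ and $w$ vary by $O(T)$ on a block. By (B3), the terms following $-\ell$ have block integral $O(T\varepsilon(b_k))$. Thus (18) gives $\ell=O(\varepsilon)$.

**Yaw momentum over one block.** By (3) and (i),

$$\dot\lambda=(P-r)\wedge\ddot r+O(\delta e^{-t/2}),$$

and $\lambda$ has no jumps. Let $D_k$ be the diameter of the set of values of $v$ on block $k$, and let $a_k$ be the mean of $\ddot r$ there. Note that $D_k=O(T)$.

The landings divide the block into at most eight intervals. On one such interval $[t_-,t_+]$, let $\Delta v=v(t_+)-v(t_-)$. Integration by parts gives

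$$\int_{t_-}^{t_+}(P-r)\wedge\ddot r\,dt=\big(P-r(t_-)\big)\wedge\Delta v-\int_{t_-}^{t_+}\big(v(t)-v(t_+)\big)\wedge v(t_+)\,dt .$$

The last integral is $O(TD_k)$. By (20) and the bound on $\ell$,

$$P-r(t_-)=-\frac{z_0}ga_k+s\,w(b_k)+u+O(\varepsilon(b_k)).$$

The increments $\Delta v$ over the block add up to a multiple of $a_k$. The terms containing $a_k$ therefore cancel exactly. Since $|\Delta v|\le D_k$, we obtain

$$\Big|\lambda(b_{k+1})-\lambda(b_k)-\int_{b_k}^{b_{k+1}}\big(s\,w(b_k)+u\big)\wedge\ddot r\,dt\Big|\le C_0TD_k+C_0T\delta e^{-b_k/2}. \tag{21}$$

The constant $C_0$ does not depend on $K$. We now fix

$$K=\max\{2,\ 16NC_0/\eta_0\}.$$

**Yaw momentum over many blocks.** The diameter $D_m$ is at most the sum of $o_i$ over the cells that meet block $m$. Each cell meets at most two blocks. Among the cells that meet blocks $k,\dots,l$, only $O(1)$ have indices outside $[j_k,j_l]$. Thus Proposition 3 gives, for $1\le k\le l$,

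$$\sum_{m=k}^lD_m\le8N\sum_{m=k}^lo_{j_m}+CT .$$

Suppose that $\varsigma_k=\dots=\varsigma_l=\varsigma$. Summing (21) and using (B4), we find

$$\varsigma\big(\lambda(b_{l+1})-\lambda(b_k)\big)\le T\Big(8NC_0-\frac{\eta_0K}2\Big)\sum_{m=k}^lo_{j_m}+C(T^2+\delta)\le C(T^2+\delta). \tag{22}$$

We now bound $\lambda(b_{l+1})$ from above for $l\ge1$. If $\varsigma_l=-1$, then $\lambda(b_l-T)<0$, and so $\lambda(b_{l+1})\le CT$.

If $\varsigma_l=1$, let $k$ be the first index of the run of positive signs that ends at $l$. If $k=1$, then $\lambda(b_k)\le\delta+CT$. If $k>1$, then $\varsigma_{k-1}=-1$, and so $\lambda(b_k)\le CT$. In both cases, (22) gives $\lambda(b_{l+1})\le C(\delta+T)$.

The lower bound is symmetric. Since $\dot\lambda$ is bounded, we conclude that $|L|\le C(\delta+T)$ throughout the interval.

**Attitude.** Constants may now depend on $K$. Dependence on $\Gamma$ is shown by a subscript.

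Consider one step, and mark values at its start by $\circ$. By (7), consecutive footholds of the same foot differ by $O(T)$. By (10), $\beta=O_\Gamma(1)$. Hence (8) gives

$$x(t)-x^\circ=\sqrt T\,\gamma+\bar x(t),\qquad\bar x^\circ=0,\qquad\dot{\bar x}=O(1). \tag{23}$$

Here $\gamma$ occupies the swing-foot components and is zero after the rise. The landing term in (8) does not affect this estimate. Indeed, its derivative is $O(T^2)+O(T^3)(|\omega|+|\dot x|)$, and $|\omega|\le C(1+|\dot x|)$ by (5). In particular, the total variation of $(R,x)$ over the step is $O_\Gamma(\sqrt T)$.

For any fixed smooth function $f(R,x)$, equation (5) gives

$$\dot f=\sum_a(X_af)\,\dot x_a+O(1),$$

where the last term is the contribution of $L$. Applying this to the entries of $X_bR$ gives

$$X_bR=(X_bR)^\circ+\sum_a(X_aX_bR)^\circ(x_a-x_a^\circ)+O_\Gamma(T).$$

Now apply it to the entries of $R$, and integrate over the step. The loop is closed, so the net change of $x$ is $O(T)$, independently of $\Gamma$. Therefore

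$$R^{\rm end}=R^\circ+\sum_{a,b}(X_aX_bR)^\circ\int(x_a-x_a^\circ)\,dx_b+O(T)+O_\Gamma(T^{3/2}).$$

By (23), the integral equals $T\oint\gamma_a\,d\gamma_b+O_\Gamma(T^{3/2})$. Its leading term is antisymmetric in $a$ and $b$. Using (9) and the definition of $\mathcal C_i$, we obtain

$$R^{\rm end}=\exp\big(T\,\widehat{\mathcal C_i\beta}\,\big)R^\circ+O(T)+O_\Gamma(T^{3/2}).$$

The desired heading changes by $O(T)$ during the step. By (10) and the triangle inequality for the rotation angle,

$$|\theta^{\rm end}|\le\max\{0,|\theta^\circ|-\Gamma T\}+C_1T+C_\Gamma T^{3/2},$$

where $C_1$ does not depend on $\Gamma$.

Fix $\Gamma=C_1+2$, and require $C_\Gamma\sqrt T\le1$. Then

$$|\theta^{\rm end}|\le\max\{\Gamma T,\ |\theta^\circ|-T\}.$$

By induction, $|\theta|\le C(\delta+T)$ at every landing. Between landings, $|\theta|\le C(\delta+\sqrt T)$.

**Global existence and admissibility.** By (20), the stance foot is within $C(\delta+T)$ of its nominal position. The swing foot is within $C\sqrt T$ of its previous foothold. Together with the bounds on $z$, $\zeta$, $\theta$ and $L$, this proves (ii) on the interval under consideration.

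For small $\delta_0$ and $\tau_0$, these bounds keep the state a fixed distance from both stopping conditions, even after a jump of size $O(T^2)$. Steps last at least $\tau$, so landings do not accumulate. The motion therefore exists on $[0,\infty)$.

By (19) and (B2), $F$ lies strictly inside the friction cone for small $\delta_0$ and $\tau_0$. Proposition 2 gives the remaining admissibility conditions.

Finally, (5), (6) and (8) show that velocities are $O(T^{-1/2})$ and accelerations are $O(T^{-3/2})$. Equation (1) then gives (iii). ∎
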